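\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Es}{E_{\mathrm{seq}}}
\newcommand{\Er}{E_{\mathrm{r}}}

\begin{document}

\title{Limits on decoding a random classical-quantum code\\
in one pass through the codebook}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential decoder reads the codewords one at a time and stops at the first
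that passes a hypothesis test. For a classical channel it is better to read on
and remember the most likely codeword. We show that measurement disturbance can
remove this advantage. Consider a finite memoryless classical-quantum channel,
an input distribution whose output states do not all commute, and an IID random
codebook of large blocklength $n$ with rate close enough to the Holevo
information. Then sequential decoding is optimal, up to a factor of 20 in the
error probability, among all decoders that access the codebook only by reading
it once and that keep at most $e^{\gamma n}$ qubits. Here $\gamma>0$ depends on
the channel and the input distribution. For full-rank outputs, it follows that
such decoders attain the random coding exponent just below the Holevo
information if and only if the outputs commute. For every $\delta\in(0,1)$, we
also construct a channel, an input distribution and a rate for which one pass
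through $M$ random codewords with $M^{1-\delta}$ qubits attains exactly half the
random coding exponent. Half is always attainable, and $O(M\log M)$ qubits
always attain the whole exponent.

\medskip\noindent
\textbf{Keywords:} sequential decoding, error exponent, quantum memory,
measurement disturbance, matrix Chernoff bound
\end{abstract}

\section{Introduction}

A receiver can decode a classical-quantum channel at the Holevo rate by asking
of each codeword in turn whether it was sent. This was discovered by
\citet{GLM12}, and \citet{S11} derived it from a non-commutative union bound.
\citet{W13} extended the method to general measurements and to a single use of
an arbitrary channel. His decoder for a random codebook $x_1,\ldots,x_M$ applies
at step $j$ a hypothesis test that depends on $x_j$ alone, and it stops at the
first positive answer. It therefore reads the codebook once and stores almost
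none of it. The square-root measurement, in contrast, is built from all the
codewords together.

The analysis of this decoder has since been sharpened. Let $\Delta(M)$ be the
least value of the miss probability plus $M$ times the false-alarm probability,
in a test of whether a given random codeword was sent. Wilde's bound on the
error probability is $2\sqrt{\Delta(M)}$. The union bound of \citet{G15}
improves it to $4\Delta(M/2)$, and that of \citet{KMW19} gives the second-order
coding rate. The resulting error exponent is the one that \citet{H07} obtained
with the square-root measurement.

Other decoders now do better. \citet{R24} and \citet{LY24} determined the
reliability function above the critical rate, and \citet{CL25} proved the random
coding bound conjectured by \citet{BH98}. The closest negative results that we
know for sequential decoding are due to \citet{OV22}, who showed that the
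constants in the above union bounds are tight. Their examples limit a method of
analysis, and they leave the following questions about decoders open:

\begin{enumerate}
\item Suppose that the receiver still reads the codebook only once, but may
apply arbitrary quantum operations, keep a large quantum memory, and postpone
his decision to the end. Can he improve on the sequential decoder?

\item For which channels does one pass attain the random coding exponent?

\item How much can be lost by making only one pass?
\end{enumerate}

The freedom to postpone the decision is what makes these questions difficult. If
the receiver must accept or reject each codeword on sight, then each of his
steps is a hypothesis test and can be bounded as one. If he may wait, then for a
classical channel he can perform maximum-likelihood decoding by remembering the
best codeword so far. A lower bound must therefore use non-commutativity, and it
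must exclude every coherent way of recovering from a false alarm.

We give the following answers, for finite alphabets, finite-dimensional outputs,
and independent and identically distributed (IID) random codebooks. The decoder
is fixed before the codebook is drawn, and $n$ denotes the number of channel
uses.

\begin{enumerate}
\item If the output states do not all commute, there is a $\gamma>0$ with the
following property. For large $n$ and rates within $\gamma$ of the Holevo
information, every one-pass decoder with at most $e^{\gamma n}$ qubits has error
probability at least $\Delta(M/2)/5$ (Theorem~\ref{thm:iid}). Thus the
sequential decoder is optimal within a factor of 20. The lower bound holds on
average and also for all but an exponentially small fraction of codebooks. It
comes from a one-shot bound (Theorem~\ref{thm:oneshot}).

\item Suppose that the output states have full rank and are not all equal. At
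rates just below the Holevo information, one pass with subexponential memory
attains the random coding exponent if and only if these states commute
(Corollary~\ref{cor:dichotomy}).

\item One pass always attains half the random coding exponent. For every
$\delta\in(0,1)$ there are a channel, an input distribution and a rate for which
it attains no more, even with $M^{1-\delta}$ qubits. In the same example, $n+1$
passes attain the whole exponent with $O(n)$ qubits
(Theorem~\ref{thm:example}).
\end{enumerate}

Section~\ref{sec:review} collects the known results that we need.
Section~\ref{sec:oneshot} proves the one-shot bound, Section~\ref{sec:iid}
applies it to memoryless channels, and Section~\ref{sec:example} constructs the
example.

\section{Review}\label{sec:review}

\subsection{Hypothesis testing and sequential decoding}

An \emph{ensemble} consists of a channel $x\mapsto\rho_x$, from a finite
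alphabet to a system $B$ of finite dimension $D$, and an input distribution with
all $p_x>0$. We restrict $B$ to the support of $\rho\equiv\sum_xp_x\rho_x$, so
that $\rho$ is invertible, and we write
$\rho_{XB}\equiv\sum_xp_x\proj{x}\otimes\rho_x$. A random codebook
$\cC=(x_1,\ldots,x_M)$ has independent entries with distribution $p$, and the
message is uniform. For convenience $M=2N$ is even. Logarithms are natural,
$\|\cdot\|$ is the operator norm or the norm of a vector, and $\|\cdot\|_2$ is
the Hilbert--Schmidt norm. A \emph{test} is an operator $T$ with
$0\leq T\leq I$. Define
\begin{equation}\label{eq:Delta}
\Delta(N)\equiv\sum_xp_x\Delta^x,\qquad
\Delta^x\equiv\min_{0\leq T\leq I}
\big[\Tr\{(I-T)\rho_x\}+N\Tr\{T\rho\}\big]\leq1 .
\end{equation}
In terms of the hypothesis testing relative entropy, $\Delta(N)$ is the infimum
over $\eps'$ of $\eps'+N\exp[-D_H^{\eps'}(\rho_{XB}\|\rho_X\otimes\rho)]$. It is
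the quantity in the coding theorem of \citet{C23}, and a quantum form of the
dependence testing bound of \citet{PPV10}.

\begin{theorem}[\citealp{G15}]\label{thm:gao}
For a state $\sigma$ and projectors $\Pi_1,\ldots,\Pi_m$,
\[
1-\Tr\{\Pi_m\cdots\Pi_1\sigma\Pi_1\cdots\Pi_m\}
\leq4\sum_{j=1}^m\Tr\{(I-\Pi_j)\sigma\}.
\]
\end{theorem}

The minimum in \eqref{eq:Delta} is attained by the projector onto the positive
part of $\rho_x-N\rho$. By \emph{the sequential decoder} we mean that of
\citet{W13} with these tests. On average fewer than $N$ codewords precede the
transmitted one, so Theorem~\ref{thm:gao} shows that its error probability
$\eps(\cC)$ satisfies
\begin{equation}\label{eq:upper}
\E\,\eps(\cC)\leq4\Delta(N).
\end{equation}

\subsection{Error exponents}

A subscript $n$ refers to the $n$-fold product ensemble, and rate $R$ means
$N=\lceil e^{nR}\rceil$. Let $\chi$ be the Holevo information of the
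single-letter ensemble, and put
\begin{align}
E_{\mathrm h}(s)&\equiv-\log\sum_xp_x\Tr\{\rho_x^{1-s}\rho^s\},&
\Es(R)&\equiv\max_{0\leq s\leq1}\,[E_{\mathrm h}(s)-sR],\\
E_0(s)&\equiv-\log\Tr\Big\{\Big(\sum_xp_x\rho_x^{1/(1+s)}\Big)^{1+s}\Big\},&
\Er(R)&\equiv\max_{0\leq s\leq1}\,[E_0(s)-sR].
\end{align}
Here $\rho_x^0$ is the projector onto the support. The function $E_{\mathrm h}$
is concave, with $E_{\mathrm h}(0)=0$ and $E_{\mathrm h}'(0)=\chi$. The quantum
Chernoff theorem with exponentially weighted hypotheses \citep{N06,ANSV08} gives
\begin{equation}\label{eq:chernoff}
\Delta_n(\lceil e^{nR}\rceil)=e^{-n\Es(R)+o(n)}.
\end{equation}
The function $\Er$ is the \emph{random coding exponent}. \citet{CL25} proved
that an unrestricted decoder achieves expected error probability
$O(e^{-n\Er(R)})$.

With $\alpha=1/(1+s)\geq1/2$, H\"older's inequality for
$\Tr\{(\sum_xp_x\rho_x^\alpha)\rho^{1-\alpha}\}$ reads
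$E_{\mathrm h}(\alpha s)\geq\alpha E_0(s)$. Consequently
\begin{equation}\label{eq:half}
\Es(R)\geq\tfrac12\Er(R).
\end{equation}

\subsection{Matrix Chernoff bound}

The next inequality is a case of Theorem~5.1.1 of \citet{T15}, which refines the
operator Chernoff bound of \citet{AW02}.

\begin{theorem}[Tropp]\label{thm:tropp}
Let $Y_1,\ldots,Y_N$ be independent random positive semidefinite matrices of
dimension $d$, with $\|Y_j\|\leq\eta$. Then
$\E\|\sum_jY_j\|\leq(e-1)\|\sum_j\E Y_j\|+\eta\log d$.
\end{theorem}

\subsection{Operations that do not disturb an ensemble}

We use theorems of \citet{P86} and \citet{KI02}, in the form given in Example~4
and Theorem~10 of \citet{HJPW04}.

\begin{theorem}[Petz; Koashi and Imoto]\label{thm:ki}
(a) If a quantum channel $\Phi$ preserves the Holevo information of an ensemble,
then some channel $\mathcal R$ satisfies $\mathcal R(\Phi(\rho_x))=\rho_x$ for
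all $x$.

(b) There is a decomposition $B=\bigoplus_kB_k^1\otimes B_k^2$ in which
$\rho_x=\bigoplus_k\sigma_{x,k}\otimes\tau_k$, with $\tau_k$ independent of $x$,
and for which all Kraus operators of every channel that fixes each $\rho_x$ lie
in the algebra $\mathfrak A\equiv\bigoplus_kI\otimes\mathcal B(B_k^2)$.
\end{theorem}

\section{One-pass decoding in the one-shot regime}\label{sec:oneshot}

\begin{definition}
A \emph{one-pass decoder with $S$ qubits} has a register $W$ of dimension at
most $2^S$. It first applies a quantum channel from $B$ to $W$. For
$j=1,\ldots,M$, it then applies to $W$ a quantum channel that depends only on
$j$ and $x_j$. Finally it measures $W$ to obtain a message. The rule that
specifies these operations is fixed before the codebook is drawn, and there is
no limit on their complexity.
\end{definition}

The sequential decoder has this form, with $W$ holding $B$ and the index of the
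first positive answer. At a fixed rate it uses $O(n)$ qubits.

Our bound involves a quantity that measures how much information survives a
false alarm. Let $L_x\equiv\rho^{-1/2}\rho_x\rho^{-1/2}$, so that
$\sum_xp_xL_x=I$. For real $t$, define the quantum channel
\begin{equation}\label{eq:Phi}
\Phi_t(\sigma)\equiv\sum_xp_x\proj{x}\otimes
\rho_x^{1/2}\rho^{it-1/2}\,\sigma\,\rho^{-it-1/2}\rho_x^{1/2}.
\end{equation}
It applies the unitary $\rho^{it}$ and then an instrument for the square-root
measurement $\{p_xL_x\}$. Set
\begin{equation}\label{eq:theta}
\theta(N)\equiv\sup_t\,\max\Big\{\sum_yp_y\Tr\{\Lambda_y\Phi_t(\rho_y)\}:
\ 0\leq\Lambda_y\leq I,\ \sum_yp_y\Lambda_y\leq I/N\Big\}.
\end{equation}
The inner maximum is a hypothesis testing relaxation of the probability of
decoding one of $N$ random codewords after $\Phi_t$ has acted. Note that
$\theta(N)\geq1/N>0$.

\begin{theorem}\label{thm:oneshot}
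Let $v$ be the number of distinct eigenvalues of $\rho$, and let
$K\equiv S+\log D+2$. Every one-pass decoder with $S$ qubits for a random
codebook of size $2N$ satisfies
\begin{equation}
\E\,\eps(\cC)\geq\tfrac14\Delta(N)-2v\sqrt{K\theta(N)} .
\end{equation}
\end{theorem}

The idea is to run the first half of the decoder on a purification of $\rho$.
Correct decoding in the second half of the codebook then becomes one test on the
reference and the memory. A false alarm in the first half, confirmed by a
measurement of the reference, becomes another. We show that the two tests are
nearly orthogonal, so that such false alarms count as errors whatever the
decoder does afterwards. The memory enters only through the dimension in
Theorem~\ref{thm:tropp}. Matrix inequalities have been used in a similar way to
bound one-way quantum communication, for instance by \citet{BRW08}.

Let $B'$ be a copy of $B$. For an operator $Z$ on $B$, write
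$\ket{Z}\equiv\sum_i\ket{i}_{B'}\otimes Z\ket{i}_B$. Its marginal on $B'$ is
$(Z^\dagger Z)^{\mathsf T}$. For a channel $\cN$ from $B$ to $W$ and operators
$Y$ on $B$ and $\Lambda$ on $W$,
\begin{equation}\label{eq:steer}
\Tr\{(Y^{\mathsf T}\otimes\Lambda)\,(\mathrm{id}\otimes\cN)(\proj{Z})\}
=\Tr\{\Lambda\,\cN(ZYZ^\dagger)\}.
\end{equation}
The following lemma supplies the measurements of the reference.

\begin{lemma}\label{lem:proj}
Let $\Gamma_y$ be tests on $W$ with $\sum_yp_y\Gamma_y\leq I/N$, and let
\begin{equation}\label{eq:G}
G\equiv\sum_yp_yL_y^{\mathsf T}\otimes\Gamma_y .
\end{equation}
Then $G$ is a test on $B'W$. For every $\eta>0$, there are projectors $P_x$ on
$B$ that commute with $\rho$ and satisfy
\begin{equation}\label{eq:P}
\|G^{1/2}(P_x^{\mathsf T}\otimes I)G^{1/2}\|\leq\eta\quad\text{for all }x,
\qquad
\sum_xp_x\Tr\{(I-P_x)\rho_x\}\leq\frac{2v^2\theta(N)}{\eta}.
\end{equation}
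\end{lemma}

\begin{proof}
We have $0\leq G\leq\sum_yp_yL_y^{\mathsf T}\otimes I=I$. Define $\nu(Z)\geq0$
by
\begin{equation}
\nu(Z)^2\equiv\max_{\cN}\Tr\{G\,(\mathrm{id}\otimes\cN)(\proj{Z})\}
=\max_{\cN}\sum_yp_y\Tr\{\Gamma_y\,\cN(ZL_yZ^\dagger)\},
\end{equation}
where $\cN$ ranges over channels from $B$ to $W$. Equivalently, $\nu(Z)$ is the
maximum of $\|G^{1/2}V\ket{Z}\|$ over Stinespring isometries $V$, so $\nu$ is a
seminorm. Every positive operator on $B'W$ with marginal
$(Z^\dagger Z)^{\mathsf T}$ is obtained from the purification $\ket{Z}$ by some
channel. Semidefinite programming duality therefore gives
\begin{equation}\label{eq:dual}
\nu(Z)^2=\inf\{\Tr\{FZ^\dagger Z\}:\ F^{\mathsf T}\otimes I\geq G\}.
\end{equation}
There is no duality gap, since a large multiple of $I$ is strictly feasible.

Fix $t$, and let $\cN_x$ attain the maximum for $Z=\rho_x^{1/2}\rho^{it}$. The
operators $\Lambda_y=\sum_x\proj{x}\otimes\cN_x^\dagger(\Gamma_y)$ are feasible
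in \eqref{eq:theta}, and hence
\begin{equation}
\sum_xp_x\,\nu(\rho_x^{1/2}\rho^{it})^2\leq\theta(N).
\end{equation}
Let $\rho=\sum_{k=1}^v\mu_kQ_k$ be the spectral decomposition. Since
$Q_k=\lim_{a\to\infty}a^{-1}\int_0^a\mu_k^{-it}\rho^{it}\,dt$ and $\nu^2$ is
convex and unaffected by phases, we obtain
\begin{equation}
\sum_xp_x\,\nu(\rho_x^{1/2}Q_k)^2\leq\theta(N)\qquad\text{for every }k.
\end{equation}
By \eqref{eq:dual}, there are operators $F_{x,k}$ with
$F_{x,k}^{\mathsf T}\otimes I\geq G$ and
$\sum_xp_x\Tr\{F_{x,k}Q_k\rho_xQ_k\}\leq2\theta(N)$. Put
$F_x\equiv v\sum_kQ_kF_{x,k}Q_k$. This operator is positive and commutes with
$\rho$, and $\sum_xp_x\Tr\{F_x\rho_x\}\leq2v^2\theta(N)$. The pinching
inequality gives
\begin{equation}
G\leq v\sum_k(Q_k^{\mathsf T}\otimes I)\,G\,(Q_k^{\mathsf T}\otimes I)
\leq F_x^{\mathsf T}\otimes I .
\end{equation}
Let $P_x$ project onto the eigenspaces of $F_x$ with eigenvalue at most $\eta$.
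Then $(P_x^{\mathsf T}\otimes I)G(P_x^{\mathsf T}\otimes I)\leq\eta I$, which is
equivalent to the first inequality in \eqref{eq:P}. The second follows from
$I-P_x\leq F_x/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Split the codebook into $A=(x_1,\ldots,x_N)$ and $C=(x_{N+1},\ldots,x_{2N})$.
The operations up to step $N$ form a channel $\cN_A$ from $B$ to $W$. The
remaining operations form a POVM $\{\Lambda_m^C\}$ on $W$. Let $\eps_1$ and
$\eps_2$ be the expected error probabilities for a uniform message in the first
and the second half, so that $\E\,\eps(\cC)=(\eps_1+\eps_2)/2$. Define the tests
\begin{equation}
\bar\Lambda_j\equiv\E_C\Lambda_j^C,\qquad
T_x\equiv\frac1N\sum_{j\leq N}\E[\cN_A^\dagger(\bar\Lambda_j)\mid x_j=x],\qquad
\Gamma_y\equiv\frac1N\sum_{m>N}\E[\Lambda_m^C\mid x_m=y].
\end{equation}
They satisfy $\sum_j\bar\Lambda_j\leq I$ and $\sum_yp_y\Gamma_y\leq I/N$. Take
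$G$ and $P_x$ from Lemma~\ref{lem:proj}, with $\eta$ to be chosen later. None of
these operators depends on the codebook. Let
$\omega_A\equiv(\mathrm{id}\otimes\cN_A)(\proj{\rho^{1/2}})$. The independence
of $A$ and $C$, together with \eqref{eq:steer}, gives
\begin{equation}\label{eq:eps12}
\eps_1=\sum_xp_x\Tr\{(I-T_x)\rho_x\},\qquad
\eps_2=\E_A\Tr\{(I-G)\omega_A\}.
\end{equation}

The test for a confirmed false alarm is
\begin{equation}
H_A\equiv\sum_{j\leq N}P_{x_j}^{\mathsf T}\otimes\bar\Lambda_j\leq I .
\end{equation}
Because $P_x$ commutes with $\rho$, we have $\rho^{1/2}P_x\rho^{1/2}=P_x\rho
P_x$. By \eqref{eq:steer}, the expected probability of passing this test is
\begin{equation}\label{eq:h}
h\equiv\E_A\Tr\{H_A\omega_A\}=N\sum_xp_x\Tr\{T_xP_x\rho P_x\}.
\end{equation}

We first bound $h$ from above. The operator $G^{1/2}H_AG^{1/2}$ is the sum of
the independent positive matrices
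$Y_j=G^{1/2}(P_{x_j}^{\mathsf T}\otimes\bar\Lambda_j)G^{1/2}$. By \eqref{eq:P},
each has norm at most $\eta$, and
\begin{equation}
\sum_{j\leq N}\E Y_j
=\sum_xp_x\,G^{1/2}\Big(P_x^{\mathsf T}\otimes\sum_{j\leq N}\bar\Lambda_j\Big)
G^{1/2}\leq\eta I .
\end{equation}
Their dimension is at most $2^SD$, so Theorem~\ref{thm:tropp} yields
\begin{equation}\label{eq:orth}
\E_A\|G^{1/2}H_AG^{1/2}\|\leq\eta K .
\end{equation}
For any tests $G,H$ and any state $\omega$,
\begin{align}
\Tr\{H\omega\}
&\leq2\|H^{1/2}G\omega^{1/2}\|_2^2+2\|H^{1/2}(I-G)\omega^{1/2}\|_2^2\nonumber\\
&\leq2\|G^{1/2}HG^{1/2}\|+2\Tr\{(I-G)\omega\}.\label{eq:two}
\end{align}
In particular this holds for $\omega_A$, however that state depends on $A$.
Averaging, and using \eqref{eq:eps12} and \eqref{eq:orth}, we find
\begin{equation}\label{eq:hupper}
h\leq2\eps_2+2\eta K .
\end{equation}

Next we relate $h$ to $\Delta(N)$. For any test $T$ on $B$,
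\begin{align}
\Tr\{(I-P_xTP_x)\rho_x\}
&=\Tr\{(I-P_x)\rho_x\}+\|(I-T)^{1/2}P_x\rho_x^{1/2}\|_2^2\nonumber\\
&\leq2\Tr\{(I-T)\rho_x\}+3\Tr\{(I-P_x)\rho_x\},
\end{align}
where we substituted $P_x=I-(I-P_x)$ in the norm. Using $P_xTP_x$ as the test in
\eqref{eq:Delta} gives
\begin{equation}\label{eq:letter}
\Delta^x\leq2\Tr\{(I-T)\rho_x\}+3\Tr\{(I-P_x)\rho_x\}+N\Tr\{TP_x\rho P_x\}.
\end{equation}
Take $T=T_x$ and average over $x$. By \eqref{eq:P}, \eqref{eq:eps12},
\eqref{eq:h} and \eqref{eq:hupper},
\begin{equation}
\Delta(N)\leq2\eps_1+\frac{6v^2\theta(N)}{\eta}+h
\leq4\,\E\,\eps(\cC)+\frac{6v^2\theta(N)}{\eta}+2\eta K .
\end{equation}
The choice $\eta=v\sqrt{\theta(N)/K}$ proves the theorem.
\end{proof}

\begin{remark}
Only the size of the memory at the midpoint was used. The bound therefore also
holds for two receivers, each with unrestricted access to one half of the
codebook, when the first sends $S$ qubits to the second and the second announces
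the message. Shared randomness does not help, because the bound holds for each
of its values.
\end{remark}

\subsection{Individual codebooks}

An exponentially small expected error could be caused by a few bad codebooks.
The next theorem shows that this is not the source of our bound.

\begin{theorem}\label{thm:typical}
In the setting of Theorem~\ref{thm:oneshot}, for every $r\geq2$,
\begin{equation}
\Pr\Big\{\eps(\cC)<\tfrac14\Delta(N)-2v\sqrt{r^3K\theta(N)}
-\sqrt{(\log r)/N}\Big\}<\frac2r .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal G$ be a set of codebooks with probability at least $2/r$, and let
$\eps_0$ be the maximum of $\eps(\cC)$ on $\mathcal G$. It suffices to show that
$\eps_0$ is at least the displayed threshold. Call $A$ heavy if
$\Pr_C\{(A,C)\in\mathcal G\}\geq1/r$. The heavy $A$ have probability at least
$1/r$. Draw $A$ conditioned on being heavy, then draw $C$ conditioned on
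$(A,C)\in\mathcal G$, and let primes refer to this distribution. Then
$\eps_1'+\eps_2'\leq2\eps_0$.

The distribution of $A$, and that of $C$ given $A$, have density at most $r$
with respect to $p^{\otimes N}$. Their relative entropies from $p^{\otimes N}$
are thus at most $\log r$. Let $j\leq N$ and $m>N$ be uniform indices. Let $q$
be the distribution of $x_j$, and $q^A$ that of $x_m$ given $A$. By
superadditivity and convexity of relative entropy and Pinsker's inequality, both
lie within total variation distance $\xi\equiv\sqrt{(\log r)/(2N)}$ of $p$.

Keep $G$, $P_x$ and $H_A$ from the previous proof, and define
\[
\bar\Lambda'_{A,j}\equiv\E'[\Lambda_j^C\mid A,j],\qquad
T_x'\equiv\E'[\cN_A^\dagger(\bar\Lambda'_{A,j})\mid x_j=x],\qquad
\Gamma'_{A,y}\equiv\E'[\Lambda_m^C\mid A,\,x_m=y],
\]
with the value zero if the condition has probability zero. Put
\begin{equation}
G_A'\equiv\sum_y\min\{p_y,q^A_y\}\,L_y^{\mathsf T}\otimes\Gamma'_{A,y},\qquad
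H_A'\equiv\sum_{j\leq N}P_{x_j}^{\mathsf T}\otimes\bar\Lambda'_{A,j}.
\end{equation}
Both are tests, and $\E'\Tr\{(I-G_A')\omega_A\}\leq\eps_2'+\xi$ by
\eqref{eq:steer}. The density bound for $C$ gives
$q_y^A\Gamma'_{A,y}\leq rp_y\Gamma_y$ and
$\bar\Lambda'_{A,j}\leq r\bar\Lambda_j$. Hence $G_A'\leq rG$ and
$H_A'\leq rH_A$. The norm $\|G^{1/2}HG^{1/2}\|=\|H^{1/2}GH^{1/2}\|$ is monotone
in both arguments, so \eqref{eq:orth} and the density bound for $A$ give
$\E'\|(G_A')^{1/2}H_A'(G_A')^{1/2}\|\leq r^3\eta K$. By \eqref{eq:steer} and
\eqref{eq:two},
\begin{equation}
N\sum_xq_x\Tr\{T_x'P_x\rho P_x\}=\E'\Tr\{H_A'\omega_A\}
\leq2\eps_2'+2\xi+2r^3\eta K .
\end{equation}
Also $\eps_1'=\sum_xq_x\Tr\{(I-T_x')\rho_x\}$. Since $\Delta^x\leq1$, inequality
\eqref{eq:letter} with $T=T_x'$ now yields
\begin{equation}
\Delta(N)\leq\xi+\sum_x\min\{p_x,q_x\}\Delta^x
\leq4\eps_0+3\xi+\frac{6v^2\theta(N)}{\eta}+2r^3\eta K .
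\end{equation}
Choose $\eta=v\sqrt{\theta(N)/(r^3K)}$.
\end{proof}

\section{One-pass decoding of memoryless channels}\label{sec:iid}

The one-shot bounds are useful when $\theta$ is small. Any failure of
commutativity makes it exponentially small at some rates below the Holevo
information.

\begin{lemma}\label{lem:loss}
If the states $\rho_x$ do not all commute, there is a constant $c\in(0,\chi)$
such that $\theta_n(N)\leq e^{-cn}$ for all $n$ and all $N\geq e^{n(\chi-c)}$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the closure of $\{\rho^{it}:t\in\mathbb R\}$, a compact set
of unitaries. For $u\in\mathcal U$, define $\Phi_u$ by putting $u$ in place of
$\rho^{it}$ in \eqref{eq:Phi}. Its Kraus operators are
$J_x=\sqrt{p_x}\,\ket{x}\otimes\rho_x^{1/2}\rho^{-1/2}u$, and
$\Phi_u(\rho)=\rho_{XB}$ for every $u$. Let $\chi(u)\leq\chi$ be the Holevo
information of $\{p_y,\Phi_u(\rho_y)\}$.

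Suppose that $\chi(u)=\chi$. By Theorem~\ref{thm:ki}(a), there is a channel
$\mathcal R$, with Kraus operators $R_i$, such that $\mathcal R\circ\Phi_u$
fixes every $\rho_y$. By part (b), each $R_iJ_x$ lies in $\mathfrak A$, and so
does
\begin{equation}
\sum_i(R_iJ_x)^\dagger R_iJ_x=J_x^\dagger J_x=p_x\,u^\dagger L_xu .
\end{equation}
We have $\rho=\bigoplus_k\sigma_k\otimes\tau_k$, where
$\sigma_k=\sum_xp_x\sigma_{x,k}$. Conjugation by $\rho^{it}$, and hence by $u$,
therefore preserves $\mathfrak A$. Thus $L_x\in\mathfrak A$. But
$L_x=\bigoplus_k\sigma_k^{-1/2}\sigma_{x,k}\sigma_k^{-1/2}\otimes I$, so each
$\sigma_{x,k}$ is a multiple of $\sigma_k$. Then all the $\rho_x$ commute, a
contradiction. By continuity and compactness, $\max_u\chi(u)<\chi$.

For $0<s\leq1$, consider the Petz--R\'enyi quantity
\begin{equation}
\chi_s(u)\equiv\frac1s\log\sum_yp_y\Tr\{\Phi_u(\rho_y)^{1+s}\rho_{XB}^{-s}\},
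\end{equation}
with the inverse taken on the support. It is continuous in $u$, and it decreases
to $\chi(u)$ as $s\downarrow0$. By Dini's theorem, there are $s\in(0,1]$ and
$g\in(0,\chi]$ such that $\chi_s(u)\leq\chi-g$ for all $u$.

For the product ensemble, the channel in \eqref{eq:Phi} is
$\Phi_t^{\otimes n}$. Let $\{\Lambda_y\}$ be feasible in \eqref{eq:theta}, with
objective value $a$. The test $\sum_y\proj{y}\otimes\Lambda_y$ accepts the joint
state of $y$ and $\Phi_t^{\otimes n}(\rho_y)$ with probability $a$. It accepts
the product of the marginals with probability at most $1/N$. Data processing for
the Petz--R\'enyi divergence of order $1+s\leq2$ gives
$a^{1+s}N^s\leq e^{ns(\chi-g)}$. Therefore
\begin{equation}
\theta_n(N)\leq\big(e^{n(\chi-g)}/N\big)^{s/(1+s)},
\end{equation}
and the lemma holds with $c=gs/(2+2s)\leq g/4$.
\end{proof}

\begin{theorem}\label{thm:iid}
Suppose that the states $\rho_x$ do not all commute. There is a $\gamma>0$,
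depending only on the ensemble, such that the following holds for all
sufficiently large $n$ and all $N\geq e^{n(\chi-\gamma)}$. Every one-pass
decoder with at most $e^{\gamma n}$ qubits, for a random codebook of $2N$ words
drawn from $p^{\otimes n}$, satisfies
\begin{equation}
\E\,\eps(\cC)\geq\tfrac15\Delta_n(N)
\qquad\text{and}\qquad
\Pr\{\eps(\cC)<\tfrac15\Delta_n(N)\}<e^{-\gamma n}.
\end{equation}
In particular, its expected error probability is at least $1/20$ of that of the
sequential decoder. For $\chi-\gamma\leq R<\chi$, the best error exponent of
such decoders is exactly $\Es(R)$.
\end{theorem}

\begin{proof}
Take $\gamma=c/7$, with $c$ from Lemma~\ref{lem:loss}. Since
$E_{\mathrm h}(s)\leq s\chi$, we have $\Es(\chi-\gamma)\leq\gamma$. The function
$\Delta_n$ is nondecreasing, so \eqref{eq:chernoff} gives
$\Delta_n(N)\geq e^{-\gamma n-o(n)}$, uniformly in the stated range of $N$.

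Apply Theorems~\ref{thm:oneshot} and~\ref{thm:typical} to the product ensemble,
with $r=2e^{\gamma n}$. Here $v\leq(n+1)^D$, $K=O(e^{\gamma n})$,
$\theta_n(N)\leq e^{-7\gamma n}$ and $N\geq e^{6\gamma n}$. Every term
subtracted from $\Delta_n(N)/4$ is thus at most $e^{-3\gamma n/2+o(n)}$, and for
large $n$ their sum is less than $\Delta_n(N)/20$. The last two assertions
follow from \eqref{eq:upper} and \eqref{eq:chernoff}.
\end{proof}

It remains to compare $\Es$ with $\Er$. They coincide for pure output states,
where $E_{\mathrm h}(s)=E_0(s)=-\log\Tr\{\rho^{1+s}\}$. The opposite is true for
states of full rank.

\begin{lemma}\label{lem:gap}
If the states $\rho_x$ are invertible and not all equal, then $\Es(R)<\Er(R)$
for $0\leq R<\chi$.
\end{lemma}

\begin{proof}
For $R<\chi$, the maximum that defines $\Es(R)$ is attained at some $s>0$. It
suffices to show that $E_0(s)>E_{\mathrm h}(s)$. Put $\alpha=1/(1+s)$ and
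$\beta=1-\alpha$. For positive definite $Y$ and $Z$, the weighted geometric mean
is
\begin{equation}\label{eq:mean}
Y\#_\beta Z\equiv Y^{1/2}(Y^{-1/2}ZY^{-1/2})^\beta Y^{1/2}
=\frac{\sin\pi\beta}{\pi}\int_0^\infty\lambda^{\beta-2}\,(\lambda Y:Z)\,d\lambda .
\end{equation}
The parallel sum $Y:Z\equiv(Y^{-1}+Z^{-1})^{-1}$ satisfies
\begin{equation}
\langle f,(Y:Z)f\rangle
=\min_w\big[\langle w,Yw\rangle+\langle f-w,Z(f-w)\rangle\big],
\end{equation}
and the unique minimizer is $w=(Y+Z)^{-1}Zf$.

Now let $Y=\sum_xp_x\rho_x^{1-s}$. The variational formula shows that
$\sum_xp_x(\lambda\rho_x^{1-s}:\rho_x)\leq\lambda Y:\rho$. Equality would force
the minimizers $(\lambda\rho_x^{-s}+I)^{-1}f$ to be independent of $x$ for every
$f$, and then all the $\rho_x$ would be equal. So equality fails for every
$\lambda>0$. Since $\rho_x^{1-s}\#_\beta\rho_x=\rho_x^\alpha$, integration in
\eqref{eq:mean} gives $\sum_xp_x\rho_x^\alpha\leq Y\#_\beta\rho$, and the two
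sides are different.

\citet{HP93} proved that
$\Tr\{(e^{aH_1}\#_\beta e^{aH_2})^{1/a}\}\leq\Tr\{e^{(1-\beta)H_1+\beta H_2}\}$
for Hermitian $H_1,H_2$ and $a>0$. We use this with $a=\alpha$, followed by the
Golden--Thompson inequality:
\begin{equation}
e^{-E_0(s)}<\Tr\{(Y\#_\beta\rho)^{1/\alpha}\}
\leq\Tr\{e^{\log Y+s\log\rho}\}\leq\Tr\{Y\rho^s\}=e^{-E_{\mathrm h}(s)} .
\end{equation}
This is the required strict inequality.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let the states $\rho_x$ be invertible and not all equal. If they commute, a
one-pass decoder with $O(n)$ bits attains the exponent $\Er(R)$ at every rate.
If they do not, there is a $\gamma>0$ such that, for $\chi-\gamma\leq R<\chi$,
one-pass decoders with at most $e^{\gamma n}$ qubits have exponent at most
$\Es(R)<\Er(R)$.
\end{corollary}

\begin{proof}
In the commuting case, measure in a common eigenbasis. Keep the outcome,
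together with the most likely codeword so far and its index. This is
maximum-likelihood decoding, which attains $\Er$ \citep{Ga65}. The other case
follows from Theorem~\ref{thm:iid} and Lemma~\ref{lem:gap}.
\end{proof}

\begin{remark}
The loss already occurs for two non-commuting mixed states of a qubit. When $p$
maximizes $\Er(R)$ and $R$ exceeds the critical rate, the exponent that is
missed is the reliability function of the channel, by the sphere-packing bound
of \citet{D13}.
\end{remark}

\section{A channel for which one pass halves the exponent}\label{sec:example}

There are two limits on any lower bound for one pass. By \eqref{eq:half}, the
sequential decoder attains half the random coding exponent. Also, at a fixed
positive rate, $O(M\log M)$ qubits suffice to store the codebook and then apply
any decoder. The following example reaches the first limit while coming
arbitrarily close to the second in the power of $M$.

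\begin{theorem}\label{thm:example}
Let $E_*\equiv\frac12\log\frac{25}{12\sqrt3}\approx0.092$. For every
$\delta\in(0,1)$, there are an ensemble and a rate $R>0$ with $\Es(R)=E_*$ and
$\Er(R)=2E_*$, such that the following holds for IID random codebooks of size
$M=2\lceil e^{nR}\rceil$.
\begin{enumerate}
\item[(a)] The least expected error probability of a one-pass decoder with at
most $M^{1-\delta}$ qubits is $e^{-nE_*+o(n)}$.
\item[(b)] A decoder with $O(n)$ qubits that reads the codebook $n+1$ times has
expected error probability at most $16e^{-2nE_*}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=\lceil2/\delta\rceil$, and choose an integer $d$ so large that
\begin{equation}\label{eq:R}
R\equiv\log\frac{3\sqrt3\,d}{5}
\qquad\text{satisfies}\qquad
\frac{\delta R}{2}>\log(2k)+2E_* .
\end{equation}
By Carath\'eodory's theorem, there are finitely many pure states $\psi_b$ on
$\mathbb C^d$ and probabilities $w_b>0$ such that $\sum_bw_b\psi_b^{\otimes k}$
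equals the Haar average of $\psi^{\otimes k}$. Thus $\sum_bw_b\psi_b=I/d$, and
for every pure state $\phi$,
\begin{equation}\label{eq:design}
\sum_bw_b(\Tr\{\psi_b\phi\})^k=\binom{d+k-1}{k}^{-1}\leq(k/d)^k .
\end{equation}
The input letters are pairs $x=(a,b)$ with $a\in\{0,1\}$, and
\begin{equation}
p_x=\frac{w_b}{2},\qquad
\rho_x=\Big(\tfrac9{10}\proj{a}+\tfrac1{10}\proj{1-a}\Big)\otimes\psi_b .
\end{equation}
The first factor is a binary symmetric channel, which ranks the codewords by
likelihood. The second lets the receiver verify a codeword, but a false
verification destroys it.

Here $\rho=I/(2d)$, and
$E_{\mathrm h}(s)=s\log(2d)-\log(0.9^{1-s}+0.1^{1-s})$. Direct calculation gives
$E_{\mathrm h}'(1/2)=R$ and $2E_{\mathrm h}(1/2)=E_0(1)=\log(5d/4)$. By
concavity, $\Es(R)=E_{\mathrm h}(1/2)-R/2=E_*$. Moreover
$\Er(R)\geq E_0(1)-R=2E_*$, and equality holds by \eqref{eq:half}.

For (a), let $x=(a,b)$ and $y=(a',b')$ now denote words of length $n$, and put
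$\ell(x,y)\equiv(2d)^n\Tr\{\psi_b\psi_{b'}\}$. The classical factor of $\rho_y$
is at most $I$, so
\begin{equation}
\Phi_t^{\otimes n}(\rho_y)
=(2d)^n\sum_xp_x\proj{x}\otimes\rho_x^{1/2}\rho_y\rho_x^{1/2}
\leq\sum_xp_x\,\ell(x,y)\proj{x}\otimes\rho_x .
\end{equation}
Let $\{\Lambda_y\}$ be feasible in \eqref{eq:theta}, and put
$\lambda(x,y)\equiv\Tr\{\Lambda_y(\proj{x}\otimes\rho_x)\}\in[0,1]$. For
independent random words $x$ and $y$ we have $\E\lambda\leq1/N$, and
$\E\ell^k\leq(2k)^{kn}$ by \eqref{eq:design}. H\"older's inequality gives
$\E[\ell\lambda]\leq(\E\ell^k)^{1/k}(\E\lambda)^{1-1/k}$. Hence
\begin{equation}
\theta_n(N)\leq(2k)^nN^{-1+1/k}\leq(2k)^nN^{-1+\delta/2}.
\end{equation}
In Theorem~\ref{thm:oneshot} we have $v=1$ and $K=O(N^{1-\delta})$. The
subtracted term is therefore $O(e^{n[\log(2k)-\delta R/2]/2})$. By \eqref{eq:R},
this is exponentially smaller than $\Delta_n(N)=e^{-nE_*+o(n)}$, which proves
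the lower bound. The sequential decoder attains it, by \eqref{eq:upper}.

For (b), we test the codewords in order of decreasing likelihood, an idea that
also appears in Section~10.2 of \citet{FS26}. The receiver reads the classical
output $z\in\{0,1\}^n$. In pass $i=0,\ldots,n$, he measures the projector
$\psi_{b_j}$ for each codeword $(a_j,b_j)$ such that $a_j$ has Hamming distance
$i$ from $z$. He stops at the first positive answer. If message $m$ was sent,
the received state passes its own test with certainty. Theorem~\ref{thm:gao}
then bounds the error probability, given $z$ and the codebook, by
\begin{equation}
4\sum_{j\neq m}\mathbf 1\{\operatorname{dist}(a_j,z)\leq
\operatorname{dist}(a_m,z)\}\,\Tr\{\psi_{b_j}\psi_{b_m}\}.
\end{equation}
The two factors in each term are independent, and the second has mean $d^{-n}$.
The first is at most
$3^{\operatorname{dist}(a_m,z)-\operatorname{dist}(a_j,z)}$, whose mean is
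$(6/5)^n(2/3)^n=(4/5)^n$. Since $M\leq4e^{nR}$, the expected error probability
is at most $16e^{nR}(4/(5d))^n=16e^{-2nE_*}$.
\end{proof}

\begin{remark}
Our lower bounds concern IID random codebooks, as does the coding theorem of
\citet{W13}. They say nothing about structured codes such as polar codes, whose
descriptions fit in a small memory. They also do not cover the reversed sequence
of measurements that \citet{W13} uses to restore the received state, since that
is a second pass. We do not know whether a bounded number of passes with
subexponential memory attains the exponent $2E_*$ in
Theorem~\ref{thm:example}.
\end{remark}

\end{document}
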